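# Mixtures of Experts Recover the Likelihood-Free Posterior at Every Observation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Bayesian synthetic likelihood, a mixture of experts (MoE) can be trained once on $N$ simulations and then evaluated at the observed data. Forbes, Nguyen and Nguyen showed that, if the parameter estimates converge, the resulting posterior approaches that of a best MoE of fixed size. We let the MoE grow and prove convergence to the true posterior given the summaries. For bounded continuous likelihoods, convergence holds almost surely, in total variation, at every observation of positive evidence. The estimates need not converge. For $\beta$-smooth models with $p$ parameters and $d$ summaries, the Gaussian Locally Linear Mapping estimator has posterior error $O(N^{-\beta/(2\beta+p+d)}(\log N)^{d/2})$ at every observation. This is minimax up to the logarithm, for all $\beta>0$. After averaging over observations, the minimax rate is attained with no logarithm.**

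***Index Terms*—Likelihood-free inference, Bayesian synthetic likelihood, mixture of experts, amortization, minimax rates**

## I. Introduction

Bayesian synthetic likelihood (BSL) replaces an intractable likelihood by a surrogate learned from simulations [18], [24]. Forbes, Nguyen and Nguyen [5] take the surrogate to be a Gaussian-gated MoE, which they fit with the Gaussian Locally Linear Mapping (GLLiM) estimator of [4]. Their consistency theorem identifies the limit of the surrogate posterior as the posterior of a Kullback–Leibler projection. It gives no rate and does not bound the distance to the true posterior.

Standard density estimation bounds do not close this gap. The training criterion averages over all simulated data, whereas inference uses the surrogate at one observation, which is a null set. For a surrogate of resolution $\sigma$, passing from an $L^2$ bound to a fixed observation costs a factor of about $\sigma^{-d/2}$. At the optimal resolution, the resulting bound does not tend to zero unless $\beta>d/2$.

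We show that this loss does not occur. Theorem 1 proves convergence to the true posterior at every observation, both for the conditional likelihood maximizer analysed in [5] and for the GLLiM estimator computed there. Theorem 2 gives rates, and Theorem 3 shows that their exponent is optimal. The main tool is a deterministic inequality, Lemma 4, which bounds the error of a maximum likelihood Gaussian mixture near a point by the bias and noise near that point.

## II. Synthetic likelihood with mixtures of experts

### A. Setting

Let the prior $\Pi$ have Lebesgue density $\pi$ on $\mathbb R^p$, and let the summary $\eta\in\mathbb R^d$ have conditional Lebesgue density $f(\eta|\theta)$. Write
$$D=p+d,\qquad q(\theta,\eta)=\pi(\theta)f(\eta|\theta),\qquad m(\eta)=\int q(\theta,\eta)\,d\theta .$$
We call $m$ the evidence. The target is $\pi(\theta|\eta)=q(\theta,\eta)/m(\eta)$. The simulations $Z_j=(\theta_j,\eta_j)$, $j\le N$, are i.i.d. with density $q$.

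A parameter $\Psi=(\omega_k,c_k,\Gamma_k,b_k,A_k,\Sigma_k)_{k\le K}$, with nonnegative weights $\omega_k$ summing to one, defines a joint density and an MoE:
$$g(\theta,\eta;\Psi)=\sum_{k=1}^K\omega_k\,\mathcal N_p(\theta;c_k,\Gamma_k)\,\mathcal N_d(\eta;b_k+A_k\theta,\Sigma_k),\qquad h(\eta|\theta;\Psi)=\frac{g(\theta,\eta;\Psi)}{\int g(\theta,\eta';\Psi)\,d\eta'}.$$
Every $K$-component Gaussian mixture on $\mathbb R^D$ has this form. We denote the covariance of its $k$th component by $\Lambda_k$.

The surrogate posterior is $\pi(\theta|\eta;\Psi)\propto h(\eta|\theta;\Psi)\pi(\theta)$. Its error at $\eta$ is
$$\operatorname{Err}(\eta;\Psi)=\int|\pi(\theta|\eta;\Psi)-\pi(\theta|\eta)|\,d\theta .$$
By the triangle inequality, for every $t>0$,
$$m(\eta)\operatorname{Err}(\eta;\Psi)\le 2\int|t\,h(\eta|\theta;\Psi)-f(\eta|\theta)|\,\Pi(d\theta).\tag{1}$$

### B. Existing theory

The maximum conditional likelihood estimator (MCLE) maximizes $\sum_j\log h(\eta_j|\theta_j;\Psi)$ over a compact set. Theorem 1 of [5] fixes this set, assumes second moments, and assumes that the MCLE converges. Theorem 2 of [5] gives the prior-averaged Hellinger rate $(\log N/N)^{1/2}$ for the likelihood when $f$ is itself a finite MoE.

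The fixed observation is also an obstacle for other amortized methods. In [6], the accuracy of the learned posterior at a fixed summary value is an assumption. In [12], the risk of the amortized stage is averaged over data sets. Kernel smoothers can be analysed directly at a fixed observation [1], but likelihood-trained mixtures have no comparable explicit form.

For Gaussian mixture sieves, introduced and studied in [7]–[9], rates are usually stated in integrated losses. Mixture estimators of Hölder densities and conditional densities attain the minimax rates in such losses up to logarithms [10], [15], [17], [20], [25]. The bounds of [19] in stronger norms lose a power of $N$ for finitely smooth densities.

The closest work to Lemma 4 is [14], which gives nearly minimax Hellinger bounds on intervals for maximum likelihood in univariate Gaussian location mixture models. Sharp global bounds for multivariate location mixtures are in [23]. In our setting the kernel variance vanishes, the target need not be a mixture, and the error is measured on null sets.

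## III. Guarantees at every observation

### A. Estimators

Let $\mathbb B(z,t)=\{y:|y-z|_\infty\le t\}$ and $L=\log N$. Fix $0<a_0<a_1<1/D$ and a resolution $\sigma=\sigma_N$ with
$$N^{-a_1}\le\sigma\le N^{-a_0}.\tag{2}$$

**The GLLiM estimator.** Let $S_N$ be the number of cubes of the grid $\sigma\mathbb Z^D$ that contain a simulation. Take any $K\ge\min\{N,S_NL^{D+1}\}$. Let $\bar\Psi_N$ maximize $\sum_j\log g(Z_j;\Psi)$, up to an error $N^{-3}$, subject only to $\Lambda_k\succeq\sigma^2I$ for all $k$. Write $\bar g$ and $\bar h$ for the fitted functions.

**The MCLE.** Place gate centres at the points $\sigma i$, for $i\in\mathcal I=\mathbb Z^p\cap\mathbb B(0,L/\sigma)$, and let $\mathbb A_i$ be their Voronoi cells. Attach $N$ experts to each centre, with weights summing to $1/|\mathcal I|$ and
$$A_k=0,\qquad b_k\in\mathbb B(0,N),\qquad \sigma^2I\preceq\Sigma_k\preceq I,\qquad \Gamma_k=s_NI .$$
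The MoE then has the form $\sum_i\gamma_i(\theta)g_i(\eta)$, with fixed gates $\gamma_i$ and Gaussian mixtures $g_i$. As $s_N\downarrow0$, $\gamma_i$ tends almost everywhere to the indicator of $\mathbb A_i$. We can therefore fix $s_N>0$, independently of $f$, so that
$$\sum_i\int_{\mathbb A_i}(1-\gamma_i)\,d\Pi\le e^{-N^4}.\tag{3}$$
Let $\hat\Psi_N$ be any MCLE over this deterministic compact set.

### B. Posterior consistency

For $\beta>0$ and $B\ge1$, a positive density $q$ on a Euclidean space belongs to $\mathcal H(\beta,B)$ if, for all $z$,
$$q(z)\le Be^{-|z|^{1/B}},\qquad \|\log q\|_{C^\beta(\mathbb B(z,1))}\le B(1+|z|)^B .$$
Here $C^\beta$ is the usual Hölder space. Conditions of this type come from [10].

**Theorem 1** (Consistency for the true posterior). *Let $f$ be bounded and continuous on $\mathbb R^D$.*

*(a) Let $\pi$ be any prior density and assume $\mathbb E|\eta_1|<\infty$. Almost surely, $\operatorname{Err}(\eta;\hat\Psi_N)\to0$ for every $\eta$ with $m(\eta)>0$.*

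*(b) Let $\pi\in\mathcal H(\beta,B)$ for some $\beta$ and $B$. Almost surely, $\operatorname{Err}(\eta;\bar\Psi_N)\to0$ for every $\eta$ with $m(\eta)>0$.*

The regularity of $f$ is not assumed in [5]. Some continuity is needed here, since otherwise the law of the simulations does not determine $f$ at a single $\eta$. All proofs are in the Appendix.

### C. Convergence rates

Define
$$\bar\sigma=\sigma/\sqrt L,\qquad \epsilon_N=\bar\sigma^\beta+(N\bar\sigma^D)^{-1/2},\qquad \|h\|_*=\sup_\eta\int|h(\eta|\theta)|\,\Pi(d\theta).$$

**Theorem 2** (Rates). *Assume that $f\le B$ and that $\pi$ and $q$ belong to $\mathcal H(\beta,B)$. There are $C$ and $N_0$, depending only on $p,d,\beta,B,a_0,a_1$, such that for $N\ge N_0$, with probability at least $1-N^{-2}$,*
$$\sup_\eta m(\eta)\operatorname{Err}(\eta;\bar\Psi_N)\le2\|\bar h-f\|_*\le C\epsilon_NL^{d/2},\tag{4}$$
$$\int\operatorname{Err}(\eta;\bar\Psi_N)\,m(\eta)\,d\eta\le2\iint|\bar h-f|\,d\eta\,d\Pi\le C\epsilon_N,\tag{5}$$
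$$\|\bar g-q\|_\infty\le C\epsilon_NL^{D/2}.\tag{6}$$
*The choice $\sigma=N^{-1/(2\beta+D)}\sqrt L$ gives $\epsilon_N=2N^{-\beta/(2\beta+D)}$.*

By (4), a single fit is accurate simultaneously at all observations whose evidence is much larger than $\epsilon_NL^{d/2}$. The tail condition gives $S_N\le\sigma^{-D}L^C$ with high probability. Hence $N^{D/(2\beta+D)}$ experts suffice, up to logarithms, and any larger number is allowed.

### D. Optimality and extensions

**Theorem 3** (Lower bound). *Let the prior be standard normal, and fix $\beta>0$ and $\eta_0\in\mathbb R^d$. There are $B,c>0$ such that every estimator $\tilde\pi$ based on $Z_1,\dots,Z_N$ satisfies*
$$\sup_f\mathbb E\|\tilde\pi(\cdot|\eta_0)-\pi(\cdot|\eta_0)\|_1\ge cN^{-\beta/(2\beta+D)}.$$
*The supremum is over likelihoods that satisfy the assumptions of Theorem 2 and have standard normal evidence $m$. The same bound holds for the error averaged against $m$.*

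The smoothness need not be known. Fit $\bar h_\sigma$ for every dyadic $\sigma$ satisfying (2), and put $T(\sigma)=L^{d/2}(\log L)(N\bar\sigma^D)^{-1/2}$. Following Lepskii [11], let $\hat\sigma$ be the largest such $\sigma$ with $\|\bar h_\sigma-\bar h_{\sigma'}\|_*\le T(\sigma')$ for all smaller grid values $\sigma'$.

**Corollary 1** (Adaptation). *Under the assumptions of Theorem 2, suppose $a_0<1/(2\beta+D)<a_1$. For large $N$, with probability at least $1-1/N$, the fit at $\hat\sigma$ satisfies (4) with right-hand side $CN^{-\beta/(2\beta+D)}L^{d/2}\log L$.*

**Corollary 2** (Rates for an MCLE). *Under the assumptions of Theorem 2, let the prior be standard normal. There are deterministic compact parameter sets, not depending on $f$, over which every MCLE satisfies the bounds on $\operatorname{Err}$ in (4) and (5), with the same probability.*

Corollary 2 uses one fixed expert to turn the conditional criterion into the joint one. Its surrogate estimates $f$ only up to a constant factor, which cancels in the posterior.

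## IV. Illustrations

*Heavy tails and bounded priors.* A finite mixture of Student likelihoods, with fixed scales and locations continuous in $\theta$, is bounded and continuous. Theorem 1(b) covers it for any degrees of freedom. A uniform prior on a box is covered by fitting in probit coordinates, where the prior is normal. This change of variables preserves total variation.

*Correct specification.* Let the prior be normal and $f$ a finite MoE. Then $q$ has Gaussian tails and all derivatives of $\log q$ grow polynomially, so Theorem 2 applies for every $\beta$. For each $\delta>0$, a suitable $\sigma$ gives the rate $N^{-1/2+\delta}$ at every observation. This is slightly slower than the averaged rate that [5] obtains in this special case.

## V. Conclusion

A likelihood-trained MoE recovers the true posterior at every observation, and a covariance floor is enough to make the GLLiM estimator nearly minimax there. The results concern near-global maximizers. They do not cover local maxima of the EM algorithm or selection of $K$ by BIC. We do not know whether the factor $L^{d/2}$ in (4) is necessary for this estimator.

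## VI. Appendix

Throughout, $N$ is large, and the positive constants $c,C$ may change between lines. In Lemmas 1–5 they depend only on $D$ and $a_0$, and these lemmas remain valid with $d$ in place of $D$.

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density, $\phi=\phi_1$, and $\mathcal F$ the Fourier transform. The set $I^{+t}$ consists of the points within sup-distance $t$ of $I$. A *slice of codimension $r$* is obtained by fixing $r$ coordinates and carries Lebesgue measure in the others. When $r=D$, integration over it means evaluation. Set $R=N^{a_0/2}$, so that $\sigma R\le N^{-a_0/2}$.

We use three published results.

**(F1)** [13]. Given $z_1,\dots,z_{N'}$, the likelihood of $\phi_\sigma*G$ over probability measures $G$ has a maximizer $g^\star=\phi_\sigma*G^\star$ with at most $N'$ atoms. It satisfies $\sum_j\phi_\sigma(z_j-\mu)/g^\star(z_j)\le N'$ for all $\mu$. The atoms lie in the convex hull of the data, since projection onto the hull increases every kernel value.

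**(F2)** The relative Vapnik–Chervonenkis inequalities [2, Thm. 5.1] imply that, with probability at least $1-N^{-3}$, the measure $P=N^{-1}\sum_j\delta_{Z_j}$ satisfies
$$\Big|P(I)-\int_Iq\Big|\le C\Big(\frac LN\int_Iq\Big)^{1/2}+\frac{CL}N\tag{7}$$
for all products $I$ of bounded or unbounded intervals.

**(F3)** Talagrand's inequality [3]. Let $Y_j$ be i.i.d. centred elements of a separable Hilbert space. Suppose $\|Y_j\|\le b$ and $\sum_j\mathbb E\langle Y_j,\psi\rangle^2\le v$ for all unit vectors $\psi$. With probability at least $1-e^{-t}$,
$$\Big\|\sum_jY_j\Big\|\le C\Big(\mathbb E\Big\|\sum_jY_j\Big\|+\sqrt{vt}+bt\Big).$$

### A. Stationary mixtures

Let $P$ be a nonzero sum of at most $N$ point masses of size $1/N$. Let $G$ be a measure with the same total mass, and put $g=\phi_\sigma*G$. We call $(P,G)$ *$\xi$-stationary* if
$$\Delta(\mu):=\int\frac{\phi_\sigma(y-\mu)}{g(y)}P(dy)\le1+\xi\qquad\text{for all }\mu .$$
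Since $\int\Delta\,dG$ equals the common total mass, this implies
$$\int(1+\xi-\Delta)\,dG\le\xi .\tag{8}$$

**Lemma 1.** *There is a constant $R_0$ with the following property. If $(P,G)$ is $\xi$-stationary, $0\le\xi\le1$, then $G=G'+G''$, where $G''$ has mass at most $2\xi$ and*
$$G'(I)\le CP(I^{+R_0\sigma})\quad\text{for every cube $I$ of side }\sigma.\tag{9}$$
*Moreover, for every Borel set $E$,*
$$P(E)\le4D\int e^{-\operatorname{dist}_\infty(\mu,E)^2/(2\sigma^2)}G(d\mu).\tag{10}$$

*Proof.* Use the identity $\phi(x)e^{t\cdot x}=e^{|t|^2/2}\phi(x-t)$ and Chernoff's bound in the $2D$ coordinate directions. For $s\ge0$, stationarity gives
$$\int_{|y-\mu|_\infty\ge s\sigma}\frac{\phi_\sigma(y-\mu)}{g(y)}P(dy)\le4De^{-s^2/2}.$$
Taking $s\sigma=\operatorname{dist}_\infty(\mu,E)$ and integrating against $G$ proves (10).

Let $G''$ be the restriction of $G$ to $\{\Delta<1/2\}$. By (8), its mass is at most $2\xi$. Choose $R_0$ with $4De^{-R_0^2/2}\le1/4$. If $G'(I)>0$, then $I$ contains a point $\mu$ with $\Delta(\mu)\ge1/2$, and $I^{+R_0\sigma}$ contributes at least $1/4$ to $\Delta(\mu)$. On that set $g\ge c\sigma^{-D}G(I)$. Hence $1/4\le CP(I^{+R_0\sigma})/G(I)$. □

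**Lemma 2.** *Let $G$ be a probability measure. Suppose the log-likelihood of $\phi_\sigma*G$ on $N'\le N$ points is within $2N^{-3}$ of that of $g^\star$. Then $(N^{-1}\sum_j\delta_{z_j},(N'/N)G)$ is $1/N$-stationary. This applies to $\bar g$ on the full sample.*

*Proof.* Put $t_j=(\phi_\sigma*G)(z_j)/g^\star(z_j)$. By (F1), $\sum_jt_j\le N'$, so $\sum_j(t_j-1-\log t_j)\le2N^{-3}$. Each summand is nonnegative, and is at least $(1-t_j)^2/2$ when $t_j\le1$. Thus $t_j\ge1-2N^{-3/2}$, and (F1) gives $\Delta\le1+1/N$.

The covariance floor makes $\bar g$ a mixture $\phi_\sigma*G$. If $K\ge N$, then $g^\star$ is admissible and we are done.

Otherwise we match moments, as in [9]. By Lemma 1 with $\xi=0$, the measure $G^\star$ charges at most $CS_N$ grid cubes. Let $J=\lceil6\log_2N\rceil$. On each cube, Carathéodory's theorem replaces $G^\star$ by at most $(J+1)^D$ atoms, preserving all moments of degree at most $J$ in each coordinate. This uses at most $S_NL^{D+1}$ atoms in total.

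By Cauchy's estimates, the Taylor coefficients of $\phi$ at any real point are bounded by $C$. The density therefore changes by at most $C2^{-J}\sigma^{-D}$. Since (F1) gives $g^\star(Z_j)\ge\phi_\sigma(0)/N$, the log-likelihood changes by at most $CN^22^{-J}\le N^{-3}$. □

For a sub-probability density $q$, call $z$ *good* if
$$n:=N\sigma^Dq(z)\ge L^{D+2}\qquad\text{and}\qquad \tfrac12\le q/q(z)\le2\ \text{ on }\mathbb B(z,4\sigma R).$$
At a good point, $n\le2N$.

**Lemma 3.** *Let $(P,G)$ be $1/N$-stationary, and let $P$ and $q$ satisfy (7).*

*(a) Everywhere, $g\le C\phi_{2\sigma}*q+CL/(N\sigma^D)$.*

*(b) If $z$ is good, then $G(I)\le Cq(z)\sigma^D$ for every cube $I\subset\mathbb B(z,3\sigma R)$ of side $\sigma$, and $c\le g/q(z)\le C$ on $\mathbb B(z,2\sigma R)$. The same statement holds in dimension $p$ for the $\theta$-marginals of $q$, $G$ and $g$.*

*(c) Fix a collection of coordinates, and let $E_t$ be the set where one of them exceeds $t$ in absolute value. If $\int_{E_{\rho-2}}q\le1/N$, then $\int_{V\cap E_\rho}g\le CL/(N\sigma^D)$ for every slice $V$.*

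*Proof.* (a) By (7) and (9), each grid cube has $G'(I)\le C\int_{I^{+R_0\sigma}}q+CL/N$. For $\mu\in I$ and $y\in I^{+R_0\sigma}$, we have $\phi_\sigma(z-\mu)\le C\phi_{2\sigma}(z-y)$ for all $z$. Sum over the cubes and add $\phi_\sigma*G''\le2/(N\sigma^D)$.

(b) For every cube $I\subset\mathbb B(z,4\sigma R)$ of side at least $\sigma/L$, we have $Nq(z)|I|\ge L^2$. Hence (7) gives
$$\Big|P(I)-\int_Iq\Big|\le CL^{-1/2}q(z)|I|,\qquad \frac14\le\frac{P(I)}{q(z)|I|}\le4.\tag{11}$$
The bound on $G(I)$ follows from (9) and $1/N\le q(z)\sigma^D$. It implies the upper bound on $g$, because mass at distance greater than $\sigma R/2$ contributes at most $\sigma^{-D}e^{-R^2/8}$.

For the lower bound, apply (10) to a cube $I$ of side $\sigma$ centred in $\mathbb B(z,2\sigma R)$. For a large enough constant $R_1$, the bound on $G$ shows that points outside $I^{+R_1\sigma}$ contribute at most $q(z)\sigma^D/8$. By (11), $G(I^{+R_1\sigma})\ge cq(z)\sigma^D$, which bounds $g$ below at the centre of $I$.

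This argument used only (7) and the conclusions of Lemma 1. These pass to marginals, (9) by summing over cubes.

(c) By (7), $P(E_{\rho-2})\le CL/N$. Lemma 1 then gives $G(E_{\rho-1})\le CL/N$. The integral of $\phi_\sigma(\cdot-\mu)$ over $V\cap E_\rho$ is at most $\sigma^{-D}$ for all $\mu$, and at most $C\sigma^{-D}e^{-1/(4\sigma^2)}$ for $\mu\notin E_{\rho-1}$. □

### B. The local estimate

We test stationarity against a localized difference of mixing measures. This adapts the idea behind interior estimates for Galerkin methods [16]. Steps 1 and 2 below are variants of the Peetre maximal inequality and the Plancherel–Pólya sampling inequality [21].

Fix a real even Schwartz function $\kappa$ with $\mathcal F\kappa=1$ on $|s|\le2$ and $\mathcal F\kappa=0$ on $|s|\ge3$. Put $\kappa_\lambda=\lambda^D\kappa(\lambda\,\cdot)$, $M=\lceil8/a_0\rceil$ and $\mathbb B=\mathbb B(0,R)$.

For a good point $z$, let $\mathbb M$ and $\tilde G$ be the images of $(N/n)P$ and $(N/n)G$ under $y\mapsto(y-z)/\sigma$. Then
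$$\tilde g:=\phi*\tilde G=g(z+\sigma\,\cdot)/q(z).$$

**Lemma 4.** *There is a constant $C_0\ge4$ with the following property. Under the hypotheses of Lemma 3, let $z$ be good and $1\le\lambda\le\sqrt L$. Let $g^0=\phi*F$ for a measurable $F:\mathbb R^D\to[1/2,2]$. Define*
$$\tau=C_0\lambda,\qquad w(x)=(1+|x|/\tau)^{-M},\qquad\|u\|_w^2=\int wu^2,$$
$$\Xi(dx)=1_{\mathbb B}(x)\Big(\frac{\mathbb M(dx)}{g^0(x)}-dx\Big),\qquad\delta^2=\lambda^{-D}\|\kappa_\lambda*\Xi\|_w^2+e^{-\lambda^2}+\frac1n .$$
*Then, for every slice $V$,*
$$\int_{V\cap\mathbb B(0,\lambda)}|\tilde g-g^0|\le C\lambda^D\delta .$$

*Proof.* Until $C_0$ is chosen in Step 5, the constants do not depend on it. The weight satisfies
$$w(x+y)\le w(x)(1+|y|)^M,\qquad\int w\le C\tau^D,\qquad\sup_{\mathbb B^c}w+\int_{\mathbb B^c}w\le N^{-3}.\tag{12}$$
Let $\nu=F\,dx-\tilde G|_{\mathbb B(0,2R)}$ and $u=\phi*\nu$. By Lemma 3(b), $|\nu|$ gives mass at most $C$ to every unit cube. On $\mathbb B$ we have $c\le\tilde g\le C$ and $u=g^0-\tilde g+O(N^{-3})$.

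The function $u$ is entire. Put
$$u^*(x)=\sup_{\zeta\in\mathbb C^D,\ |\zeta|_\infty\le1/\lambda}|u(x+\zeta)|,\qquad U^2=\|u\|_w^2+\tau^De^{-\lambda^2}.$$
Then $u^*\le C$, so $U$ is finite. Cauchy's estimates give
$$|\partial^\alpha u|\le\alpha!\,\lambda^{|\alpha|}u^*.\tag{13}$$

*Step 1: a maximal inequality.* The Fourier transform of $\phi^\lambda:=\phi-\kappa_\lambda*\phi$ is $(1-\mathcal F\kappa(s/\lambda))e^{-|s|^2/2}$, which vanishes for $|s|\le2\lambda$. Integrating by parts in the inversion formula gives, for $|\zeta|_\infty\le1/\lambda$,
$$|\phi^\lambda(x+\zeta)|\le\frac{Ce^{-\lambda^2}}{(1+|x|)^{D+1}},\qquad|\kappa_\lambda(x+\zeta)|\le\frac{C\lambda^D}{(1+\lambda|x|)^{M+D+1}}.\tag{14}$$
The identity $u=\kappa_\lambda*u+\phi^\lambda*\nu$ extends to complex arguments. With $\ell_\lambda(x)=\lambda^D(1+\lambda|x|)^{-D-1}$, the Cauchy–Schwarz inequality and (12) therefore give
$$w\,(u^*)^2\le C\,\ell_\lambda*(wu^2)+Ce^{-2\lambda^2}w.\tag{15}$$
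Any translate of $\ell_\lambda$ has integral at most $C\lambda^r$ over a slice $V$ of codimension $r$. Hence
$$\int_Vw\,(u^*)^2\le C\lambda^rU^2.\tag{16}$$

*Step 2: sampling.* Partition $\mathbb B$ into congruent *small cubes* with side between $1/L$ and $2/L$. By (11), each has $1/4\le\mathbb M(I)/|I|\le4$. On a small cube, $w$ and all translates of $\ell_\lambda$ vary by bounded factors. Integrating (15) against $\mathbb M$ gives
$$\int_{\mathbb B}w\,(u^*)^2\,d\mathbb M\le CU^2.\tag{17}$$
For $x,y$ in the same small cube, (13) gives $|u(x)-u(y)|\le C(\lambda/L)u^*(x)$. Thus
$$w(x)u(x)^2\le Cw(y)u(y)^2+CL^{-1}w(x)u^*(x)^2 .$$
Average $y$ against $\mathbb M$ on the cube, integrate in $x$, and sum over cubes. With (12) and (16), this yields
$$\|u\|_w^2\le C\int_{\mathbb B}wu^2\,d\mathbb M+CU^2/L+CN^{-3}.\tag{18}$$

*Step 3: localization almost commutes with mixing.* Take a Schwartz probability density $\psi$ whose Fourier transform is supported in $[-1,1]^D$. Integration by parts gives $|\partial^\alpha\psi(x)|\le C2^{|\alpha|}(1+|x|)^{-M-D-1}$ for all $\alpha$. Define
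$$\chi=(\tau^{-D}\psi(\cdot/\tau))*w,\qquad\tilde\chi=\phi*\chi,\qquad v=\phi*(\chi\nu).$$
By (12), both $\chi$ and $\tilde\chi$ lie between $cw$ and $Cw$, and $|\partial^\alpha\tilde\chi|\le C(2/\tau)^{|\alpha|}w$.

We have $\phi(x-\mu)e^{is\cdot\mu}=e^{is\cdot x-|s|^2/2}\phi(x+is-\mu)$. Since $\mathcal F\chi$ has compact support, Fourier inversion and the Taylor series of $u$ give
$$v(x)=(2\pi)^{-D}\int\mathcal F\chi(s)\,e^{is\cdot x-|s|^2/2}\,u(x+is)\,ds=\sum_\alpha\frac{\partial^\alpha\tilde\chi(x)\,\partial^\alpha u(x)}{\alpha!}.$$
By (13), the term of index $\alpha$ is at most $C(2/C_0)^{|\alpha|}wu^*$ in absolute value. Consequently
$$|v|\le Cwu^*,\qquad|v-\tilde\chi u|\le(C/C_0)\,wu^*.\tag{19}$$
Combining (17)–(19) with the bounds on $\tilde g$ and $g^0$, we obtain
$$\int_{\mathbb B}\frac{uv}{\tilde gg^0}\,d\mathbb M\ge c\|u\|_w^2-C\Big(\frac1{C_0}+\frac1L\Big)U^2-CN^{-3}.\tag{20}$$

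*Step 4: stationarity.* Write $\tilde\Delta=\Delta(z+\sigma\,\cdot)$, so that $\tilde\Delta(\mu)=\int\phi(\cdot-\mu)/\tilde g\,d\mathbb M$. By stationarity and (8),
$$\int\frac v{\tilde g}\,d\mathbb M-\int v=\int\chi(\tilde\Delta-1)\,d\nu\le\frac1N\int\chi F+C\int\Big(1+\frac1N-\tilde\Delta\Big)d\tilde G\le\frac{C\tau^D}n.$$
At each atom of $\mathbb M$, stationarity gives $\tilde g\ge\phi(0)/(2n)$. Since $|v|\le Cw$, (12) shows that $\mathbb B^c$ contributes $O(N^{-2})$ to the left-hand side. On $\mathbb B$,
$$\frac1{\tilde g}=\frac1{g^0}+\frac u{\tilde gg^0}+O(N^{-3}).$$
It follows that
$$\int_{\mathbb B}\frac{uv}{\tilde gg^0}\,d\mathbb M\le\Big|\int v\,d\Xi\Big|+\frac{C\tau^D}n.\tag{21}$$

*Step 5: conclusion.* Decompose $v=\kappa_\lambda*v+\phi^\lambda*(\chi\nu)$. The measure $|\Xi|$ has bounded mass on unit cubes, and $\int\chi\,d|\nu|\le C\tau^D$. By (14), (16) and (19),
$$\Big|\int v\,d\Xi\Big|\le\int|v|\,|\kappa_\lambda*\Xi|+C\tau^De^{-\lambda^2}\le CU\|\kappa_\lambda*\Xi\|_w+C\tau^De^{-\lambda^2}.$$
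Together with (20) and (21), this gives
$$U^2\le C\Big(\frac1{C_0}+\frac1L\Big)U^2+CU\|\kappa_\lambda*\Xi\|_w+C\tau^D\Big(e^{-\lambda^2}+\frac1n\Big).$$
Choose $C_0$ large enough to absorb the first term. Then $U^2\le C\lambda^D\delta^2$.

Finally, $w\ge c$ on $\mathbb B(0,\lambda)$. By (16) and Cauchy–Schwarz,
$$\int_{V\cap\mathbb B(0,\lambda)}|u|\le C\lambda^{(D-r)/2}\lambda^{r/2}U\le C\lambda^D\delta .$$
The difference $O(N^{-3})$ between $u$ and $g^0-\tilde g$ is absorbed by $\delta$. □

**Lemma 5.** *Consider a sequence of $(P,G,q,z)$, indexed by $N$, satisfying the hypotheses of Lemma 3. If $z$ is good and $q/q(z)\to1$ uniformly on $\mathbb B(z,4\sigma R)$, then $g(z)/q(z)\to1$.*

*Proof.* Take $F=1$ and fix $\lambda$. By (11), $\Xi(I)=o(|I|)$ and $|\Xi|(I)\le5|I|$, uniformly over small cubes. Replacing the kernel by its value at the centre of each cube changes $\kappa_\lambda*\Xi$ by $O(\lambda/L)$. Hence $\|\kappa_\lambda*\Xi\|_\infty\to0$. Lemma 4 with $V=\{0\}$ gives
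$$\limsup_N|g(z)/q(z)-1|\le C\lambda^De^{-\lambda^2/2}.$$
Let $\lambda\to\infty$. □

### C. Consistency

*Proof of Theorem 1.* By Borel–Cantelli, (7) holds for all large $N$, almost surely. None of the exceptional events below depends on $\eta$. By (1), it suffices to prove convergence of the surrogate likelihood in $L^1(\Pi)$ at each $\eta$.

(a) Let $i(\theta)$ be the index of the cell containing $\theta$. Almost surely, for large $N$,
$$\max_{j\le N}|\eta_j|\le N,\qquad\max_{j\le N}\big(1-\gamma_{i(\theta_j)}(\theta_j)\big)\le N^3e^{-N^4}.$$
The first bound follows from the moment assumption. The second follows from (3), Markov's inequality and Borel–Cantelli.

Since $\sigma^{-2}\le N$, every admissible $g_i(\eta_j)$ lies between $e^{-CN^3}$ and $\sigma^{-d}$. The conditional log-likelihood is therefore uniformly within $N^{-3}$ of $\sum_j\log g_{i(\theta_j)}(\eta_j)$. This sum separates over cells, and the maximizer in (F1) is admissible in every nonempty cell. Lemma 2 thus applies to the fitted mixture $\hat g_i$ of each such cell.

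The cells are products of intervals. We may therefore use Lemmas 3 and 5 in dimension $d$, with $P$, $q$ and $g$ replaced by
$$P(\mathbb A_i\times\cdot),\qquad q_i=\int_{\mathbb A_i}q(\theta,\cdot)\,d\theta,\qquad P(\mathbb A_i\times\mathbb R^d)\,\hat g_i .$$
In particular, every cell satisfies
$$\Pi(\mathbb A_i)\,\hat g_i\le C\phi_{2\sigma}*q_i+\frac{CL}{N\sigma^d}.\tag{22}$$
This follows from (7) and Lemma 3(a) if $\Pi(\mathbb A_i)$ exceeds a large multiple of $L/N$. Otherwise it follows from $\hat g_i\le\sigma^{-d}$.

Fix $\eta$, and let $\theta$ be a Lebesgue point of $\pi$ with $\pi(\theta)>0$. For $i=i(\theta)$, both $\Pi(\mathbb A_i)$ and $P(\mathbb A_i\times\mathbb R^d)$ are asymptotic to $\sigma^p\pi(\theta)$. If $f(\eta|\theta)>0$, continuity and Lemma 5 give $\hat g_{i(\theta)}(\eta)\to f(\eta|\theta)$. If $f(\eta|\theta)=0$, the same limit follows from (22).

Since $q_i\le\|f\|_\infty\Pi(\mathbb A_i)$, (22) also gives
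$$\int\big(\hat g_{i(\theta)}(\eta)-C\|f\|_\infty\big)_+\,\Pi(d\theta)\le\frac{C|\mathcal I|L}{N\sigma^d}\le\frac{CL^{p+1}}{N\sigma^D}\to0 .$$
Bounded convergence now yields convergence in $L^1(\Pi)$. By (3), replacing $\hat g_{i(\theta)}(\eta)$ by $h(\eta|\theta;\hat\Psi_N)$ costs at most $\sigma^{-d}e^{-N^4}$.

(b) Put $\rho=L^{2B}$, and let $\bar\pi$ be the $\theta$-marginal of $\bar g$. Because $\pi\in\mathcal H(\beta,B)$, every $\theta$ with $N\sigma^p\pi(\theta)\ge L^{p+2}$ lies in $\mathbb B(0,\rho)$ and is good for $\pi$. At these points Lemmas 2 and 3(b) give $\bar\pi\ge c\pi$, so
$$\pi|\bar h-f|=\frac\pi{\bar\pi}|\bar g-f\bar\pi|\le C|\bar g-q|+C|\bar\pi-\pi| .$$
The remaining points have prior mass at most $L^C/(N\sigma^p)$. Also, $\bar h\le\sigma^{-d}$ everywhere, since $\bar g=\phi_\sigma*G$. Therefore, for every $\eta$,
$$\int|\bar h-f|(\eta|\theta)\,\Pi(d\theta)\le C\int|\bar g-q|(\theta,\eta)\,d\theta+C\|\bar g-q\|_1+\frac{L^C}{N\sigma^D}.\tag{23}$$

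We have $\bar g\to q$ pointwise, by Lemma 5 where $q>0$ and by Lemma 3(a) where $q=0$. Scheffé's theorem gives $\|\bar g-q\|_1\to0$.

In the first term on the right of (23), the region $|\theta|_\infty>\rho$ is negligible by Lemma 3(c) and the prior's tail bound. On its complement, Lemma 3(a) bounds $\bar g(\cdot,\eta)$ by
$$C\phi_{2\sigma}*\pi+CL(N\sigma^D)^{-1}1_{\mathbb B(0,\rho)}.$$
This majorant converges in $L^1$ to $C\pi$. The generalized dominated convergence theorem completes the proof. □

### D. Rates

*Proof of Theorem 2.* We show that, with probability at least $1-2N^{-3}$, every $1/N$-stationary mixture $g$ for the full sample satisfies
$$\int_V|g-q|\le C\epsilon_NL^{r/2}\quad\text{for every slice $V$ of codimension }r.\tag{24}$$
By Lemma 2, this covers $\bar g$. The case $r=D$ is (6). The cases $r=d$ and $r=0$, with (1) and (23), give (4). Bound (5) follows from (1) and
$$\|\pi\bar h-q\|_1\le\|\pi-\bar\pi\|_1+\|\bar g-q\|_1\le2\|\bar g-q\|_1 .$$
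Here and below, terms $L^C/(N\sigma^D)$ are $o(\epsilon_N)$ by (2).

Set $\lambda=\sqrt L$ and $\rho=L^{2B}$. Tile $\mathbb R^D$ by half-open cubes of side $2\sigma\lambda$. Call a tile with centre $z$ *dense* if $n=N\sigma^Dq(z)\ge L^{D+2}$. Dense centres lie in $\mathbb B(0,\rho)$, so there are at most $N$ of them.

*Bias.* Let $|z|_\infty\le\rho+1$ and $\beta'=\min(\beta,1)$. The Hölder condition gives $3/4\le q/q(z)\le4/3$ on a cube of radius $(2+|z|)^{-C}$ about $z$. Multiply $q/q(z)-1$ by a smooth cutoff at that scale, and add $1$. This produces a function $\Phi:\mathbb R^D\to[3/4,4/3]$ with
$$\Phi=q/q(z)\ \text{ on }\mathbb B(z,4\sigma R),\qquad\|\Phi\|_{C^\beta}\le(2+|z|)^C .$$
In particular, dense centres are good. Write $\Phi_\sigma=\Phi(z+\sigma\,\cdot)$.

We now deconvolve a band-limited approximation, a device related to the superkernel constructions of [19]. Let $c_0^2=a_0\beta'/9$, and define
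$$\mathcal F\mathcal J(s)=e^{|s|^2/2}\,\mathcal F\kappa\big(s/(c_0\lambda)\big),\qquad F=\mathcal J*\Phi_\sigma .$$
The transform $\mathcal F\mathcal J$ is supported on $|s|\le3c_0\lambda$. It and its derivatives up to order $D+2$ are bounded by $L^CN^{a_0\beta'/2}$. Hence $\int|\mathcal J(x)||x|^{\beta'}dx\le L^CN^{a_0\beta'/2}$. Since $\int\mathcal J=1$,
$$\|F-\Phi_\sigma\|_\infty\le L^CN^{a_0\beta'/2}\sigma^{\beta'}\to0 .$$
Thus $1/2\le F\le2$. Moreover, $g^0=\phi*F=\kappa_{c_0\lambda}*\Phi_\sigma$. All moments of $\kappa$ of positive order vanish, so Taylor's formula gives
$$\|g^0-\Phi_\sigma\|_\infty\le(2+|z|)^C\bar\sigma^\beta.\tag{25}$$

*Noise.* Fix a dense centre and put $X_j=(Z_j-z)/\sigma$. On $\mathbb B$, its density is $(n/N)\Phi_\sigma$. Therefore $\mathbb E\Xi=1_{\mathbb B}(\Phi_\sigma/g^0-1)\,dx$, which is controlled by (25). In the Hilbert space $L^2(w)$,
$$\kappa_\lambda*(\Xi-\mathbb E\Xi)=\sum_j(Y_j-\mathbb EY_j),\qquad Y_j=\frac{1_{\mathbb B}(X_j)\,\kappa_\lambda(\cdot-X_j)}{n\,g^0(X_j)}.$$
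Since $\|\kappa_\lambda(\cdot-x)\|_w^2\le C\lambda^Dw(x)$,
$$\|Y_j\|_w\le C\lambda^{D/2}/n,\qquad\sum_j\mathbb E\|Y_j\|_w^2\le C\lambda^{2D}/n .$$
For $\|\psi\|_w=1$, Young's inequality and $w\le1$ give
$$\sum_j\mathbb E\langle Y_j,\psi\rangle_w^2\le Cn^{-1}\|\kappa_\lambda*(w\psi)\|_2^2\le C/n .$$
Apply (F3) with $t=4L$, using $\lambda^2=L$ and $n\ge L^2$. With probability at least $1-N^{-4}$,
$$\|\kappa_\lambda*(\Xi-\mathbb E\Xi)\|_w\le C\lambda^D/\sqrt n .$$

*Summation.* With probability at least $1-2N^{-3}$, this bound holds at all dense centres and (7) holds as well. Since $e^{-\lambda^2}=1/N\le2/n$, the quantity $\delta$ of Lemma 4 then satisfies
$$q(z)\delta\le(2+|z|)^Cq(z)\bar\sigma^\beta+C\Big(\frac{q(z)}{N\bar\sigma^D}\Big)^{1/2}\le C\epsilon_Ne^{-|z|^{1/B}/2}.$$
Apply Lemma 4 and (25), and return to the original coordinates. The tile centred at $z$ contributes at most
$$C\lambda^r\epsilon_N\,(\sigma\lambda)^{D-r}e^{-|z|^{1/B}/2}$$
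to $\int_V|g-q|$. Over the tiles meeting $V$, the last two factors form a uniformly bounded Riemann sum. Dense tiles therefore contribute at most $C\epsilon_NL^{r/2}$.

If a tile meets $\mathbb B(0,\rho)$ and is not dense, then $q\le2L^{D+2}/(N\sigma^D)$ within distance $4\sigma R$ of its centre. By Lemma 3(a), all such tiles together contribute at most $L^C/(N\sigma^D)$. The same bound holds outside $\mathbb B(0,\rho)$, by Lemma 3(c) and the tail condition. This proves (24). □

*Proof of Theorem 3.* Let $\ell$ be the smallest odd integer with $\ell\ge N^{1/(2\beta+D)}$. Split the unit cube centred at $(0,\eta_0)$ into $\ell^D$ congruent cubes, with centres $z_i$. Take a smooth $\psi$ supported in $(-1/2,1/2)$, with $\int\psi=0$ and $\psi(0)=1$. For signs $e_i=\pm1$, put
$$q_e(z)=\phi(z)+c_1\ell^{-\beta}\sum_ie_i\prod_{k=1}^D\psi\big(\ell(z-z_i)_k\big).$$
Both marginals of $q_e$ are standard normal. For small $c_1$ and large $B$, all these models satisfy the assumptions of Theorem 2.

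If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is at most $CNc_1^2\ell^{-2\beta-D}$, which is at most $1$ for small $c_1$. Exactly $\ell^p$ cubes are centred on the slice $\eta=\eta_0$. Changing the sign of one of them changes the posterior at $\eta_0$ by $c\ell^{-\beta-p}$ in $L^1$, and these changes have disjoint supports. Assouad's lemma [22, Sec. 2.7] gives the lower bound $c\ell^{-\beta}$.

The averaged loss equals $\|\tilde\pi m-q_e\|_1$. For this loss all $\ell^D$ signs count, each with separation $c\ell^{-\beta-D}$, and the same bound follows. □

*Proof of Corollary 1.* Apply Theorem 2 at the $O(L)$ grid values. Let $\sigma_*$ be the largest one with $\sigma_*/\sqrt L\le N^{-1/(2\beta+D)}$. For large $N$, every grid value $\sigma'\le\sigma_*$ has $\|\bar h_{\sigma'}-f\|_*\le T(\sigma')/2$. Since $T$ is decreasing, $\sigma_*$ passes the selection rule. Thus $\hat\sigma\ge\sigma_*$ and $\|\bar h_{\hat\sigma}-f\|_*\le3T(\sigma_*)/2$. □

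*Proof of Corollary 2.* Put $\omega=e^{-N^3}$. Fix one expert with weight $1-\omega$, gate density $\pi$, and expert density $\phi(\eta-b_0)$, where $b_0=(N^3,0,\dots,0)$. Add $N$ free components of total weight $\omega$, with joint means in $\mathbb B(0,N)$ and $\sigma^2I\preceq\Lambda_k\preceq I/2$. This parameter set is compact.

Let $g$ be the normalized joint mixture of the free components. Its $\theta$-marginal is at most $\sigma^{-p}e^{pN^2}\pi$. Hence, uniformly in $\theta$, in the parameter and in $\eta\in\mathbb B(0,N)$,
$$\omega^{-1}\pi h=\big(1+O(e^{-N^2})\big)\big(g+O(e^{-N^5})\,\pi\big).\tag{26}$$
With probability at least $1-N^{-3}$, all $Z_j$ lie in $\mathbb B(0,N)$. Then $g^\star$ is admissible, and $g(Z_j)\ge e^{-CN^3}$ for every admissible $g$. By (26), the conditional log-likelihood is uniformly within $N^{-3}$ of $\sum_j\log g(Z_j)$ plus a term free of the parameter.

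Lemma 2 and (24) therefore apply to the mixture $g$ of any MCLE. For $\eta\in\mathbb B(0,N)$, combine (24), (26) and (1) with $t=1/\omega$. Outside this cube, $\operatorname{Err}\le2$, and both the supremum and the integral of $m$ are at most $1/N$. □

## References

[1] M. G. B. Blum, "Approximate Bayesian computation: a nonparametric perspective," *Journal of the American Statistical Association*, vol. 105, 2010.

[2] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, 2005.

[3] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *Comptes Rendus Mathématique*, vol. 334, 2002.

[4] A. Deleforge, F. Forbes, and R. Horaud, "High-dimensional regression with Gaussian mixtures and partially-latent response variables," *Statistics and Computing*, vol. 25, 2015.

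[5] F. Forbes, H. D. Nguyen, and T. Nguyen, "Bayesian likelihood free inference using mixtures of experts," in *International Joint Conference on Neural Networks*, 2024.

[6] D. T. Frazier, R. Kelly, C. Drovandi, and D. J. Warne, "The statistical accuracy of neural posterior and likelihood estimation," arXiv:2411.12068, 2024.

[7] S. Geman and C.-R. Hwang, "Nonparametric maximum likelihood estimation by the method of sieves," *Annals of Statistics*, vol. 10, 1982.

[8] C. R. Genovese and L. Wasserman, "Rates of convergence for the Gaussian mixture sieve," *Annals of Statistics*, vol. 28, 2000.

[9] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Annals of Statistics*, vol. 29, 2001.

[10] W. Kruijer, J. Rousseau, and A. W. van der Vaart, "Adaptive Bayesian density estimation with location-scale mixtures," *Electronic Journal of Statistics*, vol. 4, 2010.

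[11] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, vol. 35, 1991.

[12] R. Li and R. Tang, "Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees," arXiv:2610.13031, 2026.

[13] B. G. Lindsay, "The geometry of mixture likelihoods: a general theory," *Annals of Statistics*, vol. 11, 1983.

[14] "Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models," arXiv:2612.29396, 2026.

[15] C. Maugis-Rabusseau and B. Michel, "Adaptive density estimation for clustering with Gaussian mixtures," *ESAIM: Probability and Statistics*, vol. 17, 2013.

[16] J. A. Nitsche and A. H. Schatz, "Interior estimates for Ritz–Galerkin methods," *Mathematics of Computation*, vol. 28, 1974.

[17] A. Norets and D. Pati, "Adaptive Bayesian estimation of conditional densities," *Econometric Theory*, vol. 33, 2017.

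[18] L. F. Price, C. C. Drovandi, A. Lee, and D. J. Nott, "Bayesian synthetic likelihood," *Journal of Computational and Graphical Statistics*, vol. 27, 2018.

[19] C. Scricciolo, "Adaptive Bayesian density estimation using Pitman–Yor or normalized inverse-Gaussian process kernel mixtures," arXiv:1210.8094, 2012.

[20] W. Shen, S. T. Tokdar, and S. Ghosal, "Adaptive Bayesian multivariate density estimation with Dirichlet mixtures," *Biometrika*, vol. 100, 2013.

[21] H. Triebel, *Theory of Function Spaces*. Birkhäuser, 1983.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] X. Wang and Z. Li, "Sharp Hellinger risk of the multivariate Gaussian NPMLE," arXiv:2611.31728, 2026.

[24] S. N. Wood, "Statistical inference for noisy nonlinear ecological dynamic systems," *Nature*, vol. 466, 2010.

[25] Y. Zou, H. Hu, G. Kremling, and J. Näf, "Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach," arXiv:2608.10113, 2026.
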